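# How many long vectors does a least-squares solver need when its products are inexact?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Range-space Krylov solvers for $(\gamma I_n+K^TK)s=K^Td$, where $K$ is $m\times n$ and $m\ll n$, save memory by storing almost no vectors of length $n$, and save time by multiplying inexactly by $K$ and $K^T$. It is shown that these two savings conflict in the worst case. Let $\|K\|\le1$ and $\kappa=1/\gamma$, and let each product carry an arbitrary relative forward error of size at most $\tau$. The methods considered form linear combinations whose coefficients depend continuously on inner products, and may store any number of vectors of length $m$. For each small fixed $\tau$, $\Theta(\log\kappa)$ stored vectors of length $n$ are then necessary and sufficient to halve the energy-norm error in a number of products independent of the dimensions. An explicit method reaches relative error $O(\tau)$ with $2+O(\tau\log\kappa)$ such vectors, and the lower bound matches this up to a factor $O(\log(1/\tau))$. Two vectors suffice if either product is exact.

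**Keywords:** Krylov methods, range-space methods, inexact matrix products, short recurrences, lower bounds.

## 1 Introduction and motivation

In variational data assimilation, as in many other inverse problems, a state with a very large number $n$ of components is estimated from a much smaller number $m$ of observations. After linearization and preconditioning, one minimizes $\frac12\gamma\|s\|^2+\frac12\|Ks-d\|^2$ for some $m\times n$ matrix $K$. The minimizer $s_*$ solves

$$As=K^Td,\qquad A=\gamma I_n+K^TK. \tag{1.1}$$

We scale the problem so that $\|K\|\le1$, and assume that $\kappa=1/\gamma\ge100$. Errors are measured in the energy norm $\|s\|_A=\sqrt{s^TAs}$, because the objective exceeds its minimum by $\frac12\|s-s_*\|_A^2$. Vectors of $\mathbb R^n$ are called *long*, and those of $\mathbb R^m$ *short*.

Gratton, Toint and Tshimanga Ilunga (2009), building on Gratton and Tshimanga (2009), combine two ways of making (1.1) affordable. Their range-space methods keep the Krylov basis in short vectors. They also allow inexact products, and advocate a *forward-error model*, in which requests for $K^Ty$ and $Ks$ return $K^Ty+e$ and $Ks+f$ with

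$$\|e\|\le\tau\|K^Ty\|,\qquad \|f\|\le\tau\|Ks\|. \tag{1.2}$$

The errors may change from one product to the next. The appeal of this model is that $\tau$ might be chosen without regard to conditioning. However, their bounds compare the true residual with the computed one, and do not assert that either becomes small. It is therefore natural to ask *whether the two savings are compatible*. Can a method with a bounded number of long vectors, and as many short ones as it likes, solve (1.1) at a fixed $\tau$ for all $\kappa$?

We answer this for methods that form linear combinations with coefficients depending continuously on inner products. Let $M_*(\kappa,\tau)$ be the least number of long vectors with which such a method can halve the error, for every $K$ and all errors satisfying (1.2), in a number of steps independent of $m$ and $n$. Section 2 gives the precise definitions. We prove that there are absolute constants $c$ and $\tau_0$ such that

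$$\frac{\tau\log\kappa}{100\log(8/\tau)}\;<\;M_*(\kappa,\tau)\;\le\;2+c\,\tau\log\kappa\qquad(0<\tau\le\tau_0). \tag{1.3}$$

The answer is thus negative. A method with fewer long vectors needs at least of the order of $\tau m/\log\kappa$ products, which approaches the cost of forming $K$ row by row. On the other hand, two long vectors suffice when $\tau\log\kappa$ is small. They also suffice for all $\kappa$ if one of the two products is exact.

We are not aware of an earlier storage bound of this kind. The theory of inexact Krylov methods (Simoncini and Szyld, 2003, van den Eshof and Sleijpen, 2004, and, for the energy norm, Gratton, Simon and Toint, 2019) controls the residual gap of given algorithms. The classical obstruction to short recurrences (Faber and Manteuffel, 1984) does not apply to symmetric matrices. The memory bounds of Marsden, Sharan, Sidford and Valiant (2022) count bits for nonsmooth problems. Recent complexity results count products, either exact (Dereziński, Epperly and Meyer, 2026, Chen, Epperly, Mahoney, Meyer and Urschel, 2026) or with an error relative to the whole gradient (Vasin and Gasnikov, 2026). In this last model, gradient descent converges without any extra storage.

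Section 2 describes the class of methods and introduces a new member of it, whose convergence is analyzed in Section 3. The lower bound is proved in Section 4, and Section 5 lists the questions left open.

## 2 Methods with few long vectors

A *method of memory $M$ and length $N$* has the following form, where $M,N\ge1$.

> **Algorithm 2.1: a generic method**
>
> 1. Set $S_0=0\in\mathbb R^{n\times M}$.
> 2. For $k=1,\dots,N$,
>    - (a) form a linear combination $y_k$ of $d,u_1,\dots,u_{k-1}$, and obtain $w_k=K^Ty_k+e_k$;
>    - (b) form the $M$ columns of $S_k$ as linear combinations of $w_k$ and the columns of $S_{k-1}$;
>    - (c) form a linear combination $s_k$ of the columns of $S_k$, and obtain $u_k=Ks_k+f_k$;
>    - (d) propose as a solution a linear combination $\bar s_k$ of the columns of $S_k$ and of $K^Td,K^Tu_1,\dots,K^Tu_k$.

Each coefficient is a function of the inner products among the short vectors $d,u_j$ and among the long vectors $w_j$ obtained so far, whether or not these are still stored. *We assume that this function is continuous on its domain.* Outside the domain, the method breaks down. The functions may depend on $\kappa$, $\tau$ and $N$.

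The products in Step 2(d) are exact and free. This covers the more accurate final product recommended by Gratton et al. (2009), and only strengthens the lower bound. Our own algorithm does not use them.

Any prescribed order of products can be accommodated by inserting products with the zero vector. The range-space variants of GMRES, FOM and CG for (1.1) then have $M=1$. The class also contains LSQR, Chebyshev iteration, and restarted, truncated or nested methods with prescribed cycle lengths. It excludes methods which switch between recurrences on the outcome of a test.

Errors satisfying (1.2) are called *admissible*. A method *halves the error on $K$* if, for every $d$ with $\|d\|=1$ and all admissible errors, it proposes before any breakdown some $\bar s_k$ such that

$$\|\bar s_k-s_*\|_A<\tfrac12. \tag{2.1}$$

Since $\|s_*\|_A<\|d\|$, a relative error of $\frac12$ implies (2.1). The method need not recognize the successful $k$, so stopping rules are unrestricted.

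We now construct a method with fixed coefficients. Associate with a sequence $\{x_k\}$ the series $x(z)=\sum_kx_kz^k$, and consider recurrences of the form

$$s=p\,(K^Ty+e),\qquad y=q\,(\psi d-Ks-f),$$

where $p$, $q$ and $\psi$ are scalar series and $q(0)=0$. With $\varphi=pq$, elimination gives

$$\begin{aligned}(I+\varphi K^TK)\,s&=\varphi K^T(\psi d-f)+p\,e,\\ (I+\varphi K^TK)\,K^Ty&=qK^T(\psi d-f)-\varphi K^TK\,e.\end{aligned} \tag{2.2}$$

If $\varphi(z_0)=\kappa$ and $\psi(z_0)=1$, exact products yield $s(z_0)=s_*$. To limit the effect of errors, we keep the large values of $\varphi$ away from the negative real axis and make $|p|$ and $|q|$ comparable. The number of long vectors is governed by the degree of $p$.

Let $\delta=\max[c_1\tau,1/\log\kappa]$, where the absolute constant $c_1$ is fixed in the proof of Theorem 3.3, and let $\tau$ be small enough that $\delta\le\frac14$. Define

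$$\varphi(z)=z(1-z)^{\delta-2},$$

and let $z_0=1-\eta$ be the root of $\varphi(z_0)=\kappa$ in $(0,1)$. Since $\varphi$ increases on this interval and $\eta^{2-\delta}=z_0/\kappa$,

$$1/\kappa<\eta<1/10,\qquad 1/\eta\le2\kappa^{1/2+\delta}. \tag{2.3}$$

Put $\ell=\lfloor\delta\log_4(1/\eta)\rfloor$, $a_j=4^{-j/\delta}$, $\rho=1-\delta^2\eta$ and $r=z_0/\rho$, so that $z_0<r\le1-\eta/2$. Finally set

$$p(z)=\frac1{1-z}\prod_{j=1}^{\ell}\frac{1-z+a_j/2}{1-z+a_j},\qquad q=\frac\varphi p,\qquad\psi(z)=\frac{1-\rho^2}{1-\rho z/r}.$$

Imitating a fractional power by geometrically spaced poles and zeros is a standard device (Oustaloup, Levron, Mathieu and Nanot, 2000). Very few poles are needed here, because only the modulus must be matched, and only up to a constant factor. The function $q$ corrects the rest using short vectors. Writing $q_k$ and $\psi_k$ for the Taylor coefficients, we obtain the following *balanced fractional iteration*.

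> **Algorithm 2.2: $\bar s=\mathrm{BFI}(K,d)$**
>
> 1. Set $s_0=\bar s=v_1=\dots=v_\ell=0$, $g_0=\psi_0d$ and $N=\lceil\log(1/\tau)/(\delta^2\eta)\rceil$.
> 2. For $k=1,\dots,N$,
>    - (a) $y_k=\sum_{j<k}q_{k-j}g_j$ and $w=K^Ty_k+e_k$;
>    - (b) for $j=1,\dots,\ell$, set $v_j\leftarrow(v_j+w)/(1+a_j)$ and then $w\leftarrow w-\frac12a_jv_j$;
>    - (c) $s_k=s_{k-1}+w$ and $\bar s\leftarrow\bar s+z_0^ks_k$;
>    - (d) $g_k=\psi_kd-(Ks_k+f_k)$.
> 3. Return $\bar s$.

This method has memory $\ell+2$. Like range-space FOM, it keeps a number of short vectors proportional to the number of steps.

## 3 Convergence with inexact products

The analysis is a small-gain argument in the frequency domain, in the spirit of Lessard, Recht and Packard (2016) and Gannot (2022). We denote by $c$ various positive absolute constants. Those in the next two lemmas do not depend on $c_1$.

**Lemma 3.1** *For $|z|<1$ and $0\le\sigma\le1$,*

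$$|1+\sigma^2\varphi(z)|\ge\tfrac18\delta\,(1+\sigma^2|\varphi(z)|). \tag{3.1}$$

*For $z_0\le|z|\le r$,*

$$|\varphi(z)|\le5\kappa,\qquad |p(z)|\le c|\varphi(z)|^{1/2},\qquad|q(z)|\le c|\varphi(z)|^{1/2}. \tag{3.2}$$

**Proof.** If $\operatorname{Re}z\le0$, then $|\varphi|\le|z|(1+|z|^2)^{\delta/2-1}\le0.55$, and (3.1) follows. Otherwise we may assume by symmetry that $\omega=\arg z\in[0,\pi/2]$. Put $\chi=-\arg(1-z)\ge0$. In the triangle with vertices $0,1,z$, the angle at $z$ is at least $\chi$, and so $\omega+2\chi\le\pi$. Hence $\arg\varphi=\omega+(2-\delta)\chi$ is at most $\pi-\delta\pi/8$ if $\chi\ge\pi/8$, and at most $3\pi/4$ if not. The inequality $|1+\zeta|\ge(1+|\zeta|)\cos(\frac12\arg\zeta)$ now gives (3.1).

For (3.2), let $\zeta=1-z$, so that $\operatorname{Re}\zeta>0$ and $\eta/2\le|\zeta|\le2$. The first bound follows from $\eta^{2-\delta}=z_0/\kappa$. The factor $F_j=(\zeta+a_j/2)/(\zeta+a_j)$ satisfies

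$$\tfrac12\le|F_j|\le1,\qquad|F_j-1|\le\frac{a_j}{2|\zeta|},\qquad|2F_j-1|\le\frac{|\zeta|}{a_j}.$$

The $a_j$ decrease geometrically, with ratio at most $4^{-4}$. Thus $\prod_j|F_j|$ is within absolute constant factors of $2^{-k}$, where $k$ counts the $j\le\ell$ with $a_j>|\zeta|$. As $k=\delta\log_4(1/|\zeta|)+O(1)$, it follows that $|p|$ is within absolute constant factors of $|\zeta|^{\delta/2-1}$, and hence of $|\varphi|^{1/2}$. The same is then true of $|q|=|\varphi|/|p|$. □

We continue the recurrences beyond step $N$ with exact products. Then $e$ and $f$ are polynomials, and (2.2) and (3.1) show that $s$ and $K^Ty$ are analytic in a neighbourhood of $|z|\le r$. Define

$$\|x\|_r^2=\sum_kr^{2k}\|x_k\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\|x(re^{\mathrm i\omega})\|^2d\omega,\qquad\Omega=\|Ks\|_r+\|K^Ty\|_r,$$

and let $\Omega_0$ be the value of $\Omega$ when $e=f=0$.

**Lemma 3.2** *One has $\Omega_0\le c\sqrt{1-\rho^2}\,\|s_*\|_A$.*

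**Proof.** On $|z|=r$ we have $|\psi|^2d\omega/2\pi=(1-\rho^2)\,d\nu$, where $\nu$ is the Poisson probability measure of parameter $\rho$. Let $d_i$ be the component of $d$ along the left singular vector of $K$ with singular value $\sigma_i$. By (2.2) and (3.2),

$$\Omega_0^2\le c(1-\rho^2)\sum_id_i^2\int\frac{\sigma_i^2|\varphi|\,(1+\sigma_i^2|\varphi|)}{|1+\sigma_i^2\varphi|^2}\,d\nu. \tag{3.3}$$

On the arc $|\omega|\le\eta/4$ we have $|\arg(1-z)|\le\frac12$, and so $\operatorname{Re}\varphi\ge0$. Because $|\varphi|\le5\kappa$, the integrand is there at most $c\sigma_i^2/(\gamma+\sigma_i^2)$. Off the arc, (3.1) gives the same bound multiplied by $c/\delta^2$. The density of $\nu$ is at most $c\delta^2\eta/\omega^2$, so this part of the circle has measure at most $c\delta^2$. We conclude by noting that $\|s_*\|_A^2=\sum_id_i^2\sigma_i^2/(\gamma+\sigma_i^2)$. □

These estimates yield the upper bound in (1.3).

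**Theorem 3.3** *There are absolute constants $c_1$, $c$ and $\tau_0>0$ with the following property. If $0<\tau\le\tau_0$, $\kappa\ge100$ and $\|K\|\le1$, then, for every $d$ and all admissible errors, Algorithm 2.2 returns $\bar s$ such that*

$$\|\bar s-s_*\|_A\le c\,\tau\,\|s_*\|_A.$$

*Its memory is at most $2+c\tau\log\kappa$, and its length is at most $c\,\kappa^{1/2+c\tau}(\log\kappa)^2\log(1/\tau)$.*

**Proof.** By (2.2), the matrices mapping $e$ and $f$ to $Ks$ and $K^Ty$ have singular values of the form $\sigma^2|\varphi|$, $\sigma|p|$ or $\sigma|q|$, divided by $|1+\sigma^2\varphi|$. Lemma 3.1 bounds these by $c/\delta$ on $|z|=r$. Since (1.2) gives $\|e\|_r+\|f\|_r\le\tau\Omega$, we obtain $\Omega\le\Omega_0+(c\tau/\delta)\Omega$. We choose $c_1$ to be twice this last constant $c$. Then $\Omega\le2\Omega_0$.

Evaluating (2.2) at $z_0$ and multiplying by $\gamma$ gives

$$A\,(s(z_0)-s_*)=\gamma p(z_0)e(z_0)-K^Tf(z_0).$$

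Here $\|A^{-1/2}K^T\|\le1$, and $\gamma|p(z_0)|\,\|A^{-1/2}\|\le c$ by (3.2). The Cauchy-Schwarz inequality gives $\|x(z_0)\|\le\|x\|_r/\sqrt{1-\rho^2}$ for any series $x$. With Lemma 3.2, we deduce that

$$\|s(z_0)-s_*\|_A\le\frac{c\tau\Omega}{\sqrt{1-\rho^2}}\le c\tau\|s_*\|_A.$$

It remains to bound the truncation error. From $s=p(K^Ty+e)$ and (3.2) we get $\sqrt\gamma\|s\|_r\le c\Omega$, and thus $\|A^{1/2}s\|_r\le c\Omega$. Therefore

$$\Big\|\sum_{k>N}z_0^ks_k\Big\|_A\le\frac{c\rho^N\Omega}{\sqrt{1-\rho^2}}\le c\tau\|s_*\|_A,$$

because $\rho^N\le\tau$. Finally, (2.3) shows that $\ell=0$ if $\delta=1/\log\kappa$, and that $\ell\le c_1\tau\log\kappa$ otherwise. It also gives the bound on $N$. □

The vectors $v_j$ are only needed when both products are inexact.

**Corollary 3.4** *If all products by $K^T$ are exact, or all products by $K$ are exact, then Theorem 3.3 holds with $\ell$ replaced by $0$, that is, with memory $2$.*

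**Proof.** If $e=0$, the first equation of (2.2) does not involve $p$ or $q$ separately. The $s_k$ are then those of an admissible run of the original algorithm.

Let now $f=0$. Multiplying $p$ by a constant and dividing $q$ by it only rescales $y$ and $e$, so we may analyze $p=\eta^{\delta/2}/(1-z)$. Then (3.2) holds, except for an extra factor $(|1-z|/\eta)^{\delta/2}$ in the bound on $q$. That bound was used only for the term in $f$, which is absent, and in (3.3). The extra factor in (3.3) is bounded on the arc $|\omega|\le\eta/4$. Its $\nu$-integral off the arc is at most $c\delta^2\eta\int_{\eta/4}^\infty(\omega/\eta)^\delta\omega^{-2}d\omega\le c\delta^2$. The proofs are otherwise unchanged. □

## 4 A lower bound on the storage

We first reduce any successful method to a triangular matrix with a bounded resolvent and a large norm. We then show that the norm of such a matrix grows sublinearly with the number of steps, whereas the contribution of one long-lived stored vector is spread linearly over its lifetime. On shorter time scales this contribution is negligible, and another vector is needed.

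Fix $0<\tau\le\frac14$ and $N$, and put

$$\mu=\sqrt\gamma,\qquad\theta=\tau/2,\qquad\Gamma=4/\theta\ge32,\qquad J=\lceil\theta^{-1}\log\kappa\rceil,\qquad\sigma_j=\mu^{j/J}.$$

Let $\mathcal H=\bigoplus_{j=0}^J\mathbb C^{2N+1}$, viewed as a real Euclidean space. Its dimension is $2(J+1)(2N+1)\le15N\tau^{-1}\log\kappa$. Throughout this section, $K=K^T$ acts as $\sigma_j$ on the $j$-th summand. It may be padded with zeros to any larger size $m\times n$, since all the runs used below stay in $\mathcal H$.

Number the vectors $d,w_1,u_1,\dots,w_N,u_N$ as $o_0,\dots,o_{2N}$, and the arguments $y_1,s_1,\dots,y_N,s_N$ as $x_1,\dots,x_{2N}$. Let $\pi$ list the values of all the coefficients in Algorithm 2.1. Then $x_t=\sum_{i<t}C_{ti}o_i$, where $C=C(\pi)$ is real, strictly lower triangular and polynomial in $\pi$. Moreover, $C_{ti}=0$ when $t-i$ is even. Let $P$ be the matrix obtained from $C$ by setting its odd rows to zero.

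The *order* of a strictly lower triangular matrix is the largest rank, over $t$, of its submatrix with rows $\ge t$ and columns $<t$. This is the state dimension of time-varying system theory (Dewilde and van der Veen, 1998). Since $w_1,\dots,w_k$ enter $s_k,s_{k+1},\dots$ only through $S_k$, *the order of $P$ is at most $M$*.

We consider runs of the form

$$o_0=\xi_0,\qquad o_t=e^{\mathrm i\theta}Kx_t+\xi_t\quad(t\ge1), \tag{4.1}$$

whose errors are admissible provided that

$$\|\xi_t\|\le\theta\|Kx_t\|\quad(t\ge1). \tag{4.2}$$

Fixed rotations of this kind also underlie the bound of Vasin and Gasnikov (2026). The terms $\xi_t$ are what allow us to reach the storage.

The first lemma removes adaptivity. It describes runs by Gram matrices, as in performance estimation (Drori and Teboulle, 2014). Drori and Taylor (2020) pass from subspace searches to fixed steps by duality. We use a fixed point instead, which preserves the memory.

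**Lemma 4.1** *Suppose that a method halves the error on $K$. Then there are constant coefficients $\pi$ such that every sequence (4.1) generated with them, and satisfying (4.2) and $\|\xi_0\|=1$, achieves (2.1) for some $k$.*

**Proof.** We first remove breakdowns. For a given coefficient, consider the admissible partial runs with $\|d\|=1$ which reach the moment where it is needed without having achieved (2.1). They form a compact set. This follows by induction, because the earlier coefficients are continuous, and admissibility and failure of (2.1) are closed conditions. By hypothesis, the inner products of these runs lie in the domain of the coefficient. Tietze's theorem extends the coefficient from this compact set of inner products to a bounded continuous function defined everywhere. The modified method agrees with the original one until (2.1) first holds, and so it also halves the error. Its coefficients lie in a compact cube $\Pi$.

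Given $\xi_0,\dots,\xi_{2N}\in\mathcal H$, let $\Xi=(\Xi_0,\dots,\Xi_J)$ list the complex Gram matrices of their components in the summands. Every list of positive semidefinite matrices of size $2N+1$ arises in this way. For constant coefficients $\pi$, the real inner products of the $o_t$ and the numbers $\|\xi_t\|^2$, $\|Kx_t\|^2$ and $\|\bar s_k-s_*\|_A^2$ are linear in $\Xi$ and polynomial in $\pi$.

Let $\mathcal F(\pi)$ be the set of $\Xi$ satisfying (4.2) and $\|\xi_0\|=1$. These sets are nonempty, convex and uniformly bounded for $\pi\in\Pi$, and $\mathcal F$ has a closed graph. It is also lower semicontinuous. Indeed, let $\xi$ be feasible for $\pi$, and let $\pi'\to\pi$. Run (4.1) with $\pi'$, projecting each $\xi_t$ in turn onto the ball (4.2). By induction on $t$, the projected vectors converge to the $\xi_t$.

Let $\mathcal B(\pi)$ be the set of maximizers over $\mathcal F(\pi)$ of the concave function $\min_k\|\bar s_k-s_*\|_A^2$. It is nonempty and convex, and $\mathcal B$ has a closed graph by Berge's maximum theorem. Let $\Phi(\pi,\Xi)\in\Pi$ list the coefficient functions of the method, evaluated at the inner products determined by $(\pi,\Xi)$.

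Kakutani's theorem states that a correspondence from a nonempty compact convex subset of a Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point (see Border, 1985, for both theorems). We apply it to

$$(\pi,\Xi)\mapsto\{\Phi(\pi,\Xi)\}\times\mathcal B(\pi),$$

where $\Xi$ ranges over the lists whose total trace is at most a large constant. At a fixed point, $\pi=\Phi(\pi,\Xi)$ says that (4.1) is an admissible run of the adaptive method, so it achieves (2.1). But $\Xi\in\mathcal B(\pi)$ says that this run is a worst case for the constant coefficients $\pi$. □

The next step is a lossless S-procedure, as in Megretski and Treil (1993). We write $R(\lambda)=(I-\lambda C)^{-1}$, which is a polynomial in $\lambda$.

**Lemma 4.2** *After a positive diagonal similarity, the matrix $C=C(\pi)$ given by Lemma 4.1 satisfies*

$$\|R(\pm\sigma e^{\pm\mathrm i\theta})\|\le\Gamma\quad(\mu\le\sigma\le1) \tag{4.3}$$

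*for all four choices of signs, and*

$$1+\|C\|>\frac1{7\Gamma\mu}. \tag{4.4}$$

**Proof.** For every $\Xi\neq0$, at least one of the linear forms

$$\|\xi_t\|^2-\theta^2\|Kx_t\|^2\quad(1\le t\le2N),\qquad\tfrac14\|\xi_0\|^2-\|\bar s_k-s_*\|_A^2\quad(1\le k\le N)$$

is positive. Indeed, if none of the first kind is, then (4.2) holds. This forces $\xi_0\ne0$, since otherwise all $\xi_t$ vanish, and Lemma 4.1 applies after scaling.

By the minimax theorem on the set of $\Xi$ of total trace one, some combination of these forms, with weights $\alpha_t\ge0$ and $\beta_k\ge0$, is positive for all $\Xi\neq0$. Taking a single nonzero $\xi_t$ shows that every $\alpha_t>0$ and that $\alpha_0=\sum_k\beta_k>0$. Normalize so that $\alpha_0=1$, put $D=\operatorname{diag}(\sqrt{\alpha_t})$, and replace $C$ by $DCD^{-1}$. This changes neither the zero pattern of $C$ nor the order of $P$.

On the summand where $K=\sigma$, we have $\bar s_k=\sum_{t\text{ odd}}c_{kt}o_t+\sigma\sum_{t\text{ even}}c_{kt}o_t$ for some coefficients $c_{kt}$. Let $G_1$ have entries $c_{kt}\sqrt{\beta_k/\alpha_t}$, let $G_\sigma$ be $G_1$ with its even columns multiplied by $\sigma$, and let $b=(\sqrt{\beta_k})$, a unit vector. Restrict all the $\xi_t$ to one complex coordinate and rescale them by $D$. For $\sigma=\sigma_j$, $\lambda=\sigma e^{\mathrm i\theta}$ and all $\xi\in\mathbb C^{2N+1}$, we obtain

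$$\theta^2\|\lambda CR(\lambda)\xi\|^2+(\gamma+\sigma^2)\Big\|G_\sigma R(\lambda)\xi-\frac{\sigma\xi_0}{\gamma+\sigma^2}\,b\Big\|^2\le\tfrac14|\xi_0|^2+\sum_{t\ge1}|\xi_t|^2. \tag{4.5}$$

Hence $\|\lambda CR(\lambda)\|\le1/\theta$ and $\|R(\lambda)\|\le1+1/\theta\le\Gamma/2$ at these points. Any $\lambda'=\sigma'e^{\mathrm i\theta}$ with $\mu\le\sigma'\le1$ satisfies $|1-\lambda'/\lambda|\le\theta/2$ for one of them. The identity

$$I-\lambda'C=(I-\lambda C)\big[I+(1-\lambda'/\lambda)\lambda CR(\lambda)\big]$$

then gives $\|R(\lambda')\|\le\Gamma$. The other signs follow because $C$ is real and is transformed into $-C$ by the similarity $\operatorname{diag}((-1)^t)$.

With $\sigma=1$, (4.5) gives $\|G_1R(\lambda)\|\le2$, and so $\|G_\mu\|\le\|G_1\|\le2(1+\|C\|)$. With $\sigma=\mu$ and $\xi=(1,0,\dots,0)^T$, it gives $\mu\|G_\mu R(\lambda)\|\ge\frac12-\frac1{2\sqrt2}>\frac17$. Since $\|R(\lambda)\|\le\Gamma/2$, (4.4) follows. □

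From now on, an *interval* is a set of consecutive indices. We write $X[G,F]$ for the submatrix of $X$ with rows $G$ and columns $F$, and $X_W=X[W,W]$. For an interval $W$, triangularity gives $R_W=(I-\lambda C_W)^{-1}$, so that (4.3) also holds for $C_W$. Put

$$r_0=\frac1{2\Gamma^4\mu}.$$

The next lemma shows why unlimited short storage does not help: the short recurrences cannot amplify much more than the long ones.

**Lemma 4.3** *Let $W$ be an interval with $\|P_W\|\le r$, where $1\le r\le r_0$. Then $\|C_W\|\le4\Gamma^2r$. If $W^+$ is $W$ with the next index adjoined, then $\|C_{W^+}\|\le\Gamma^4r$.*

**Proof.** Listing the even indices first, write $C_W=\begin{pmatrix}0&U\\V&0\end{pmatrix}$, where $\|U\|\le r$. Let $Y$ be the lower left block of $R_W$. The identity $R_W(I-\lambda C_W)=I$ gives $Y=(I+\lambda YU)\lambda V$. Take $\lambda=e^{\mathrm i\theta}/(2\Gamma r)$, to which (4.3) applies. Then $\|\lambda YU\|\le\frac12$, and hence $\|\lambda V\|\le2\Gamma$. This proves the first claim.

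If $t$ is the adjoined index, the same identity on $W^+$ gives $\lambda C[t,W]=R[t,W](I-\lambda C_W)$. With $\lambda=e^{\mathrm i\theta}$ we obtain $\|C_{W^+}\|\le4\Gamma^2r+\Gamma(1+4\Gamma^2r)\le\Gamma^4r$. □

We next prove the announced sublinear growth.

**Lemma 4.4** *Let $W$ be an interval with $\|C_W\|\le1/(2\mu)$. Suppose that it is partitioned into at most $\nu$ intervals $W_i$ with $\|C_{W_i}\|\le r$, where $r\ge1$. Then*

$$\|C_W\|\le48\,\Gamma^2\,r\,\nu^{1-\theta/2}.$$

**Proof.** Put $\rho=1/(2r)$ and $x=\rho\|C_W\|$. Write $C_W=B+E$, where $B$ is the block diagonal part. For $|\lambda|=\rho$, the matrix $(I-\lambda B)^{-1}$ has norm at most $2$. The matrix $\lambda(I-\lambda B)^{-1}E$ has norm at most $4x$, and its $\nu$-th power vanishes. Therefore

$$\|R_W(\lambda)\|\le2\sum_{j<\nu}(4x)^j\le(2+8x)^\nu\qquad(|\lambda|=\rho).$$

On the four rays of (4.3), the bound $\|R_W\|\le\Gamma$ extends to $|\lambda|\le\mu$, since $\|\lambda C_W\|\le\frac12$ there. These rays cut the disc $|\lambda|\le\rho$ into sectors of opening at most $\pi/a$, where $1/a=1-2\theta/\pi$. Mapping a sector to a half-disc shows that the harmonic measure of its arc, at a point of modulus $t\rho$, is at most $\frac4\pi\arctan t^a\le\frac4\pi t^a$. The function $\log\|R_W\|$ is subharmonic, and is thus bounded by the harmonic extension of its boundary values (see Ransford, 1995, Chapter 4). Hence

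$$\log\|R_W(\lambda)\|\le\log\Gamma+\tfrac4\pi\,t^a\,\nu\log(2+8x)\qquad(|\lambda|=t\rho).$$

Choose $t^a=1/(2\nu\log(2+8x))<1$, so that $\|R_W\|\le2\Gamma$ on this circle. Cauchy's estimate for $R_W'(0)=C_W$ yields

$$x\le2\Gamma/t\le y\log(2+8x),\qquad\text{where }y=4\Gamma\nu^{1-2\theta/\pi}\ge128.$$

The function $x/\log(2+8x)$ increases for $x\ge1$, and $2+24y\log y<y^3$. It follows that $x\le3y\log y$. Finally, $\log y\le\Gamma+(3/\theta)\nu^{\theta/8}\le2\Gamma\nu^{\theta/8}$ and $2/\pi-1/8>1/2$. Thus $x\le24\Gamma^2\nu^{1-\theta/2}$. □

We now bring in the memory. Call a pair $(k,r)$ *attained* if there are an interval $I$, a real strictly lower triangular matrix $X$ indexed by $I$ and of order at most $k$, and a nonnegative measure $\omega$ on $I$, such that

$$\|P_I\|\ge r,\qquad\omega(I)\le r/8,\qquad\|P_W-X_W\|\le\omega(W)\ \text{ for all intervals }W\subseteq I. \tag{4.6}$$

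No pair $(0,r)$ with $r>0$ is attained, because a matrix of order $0$ vanishes. Define

$$\nu=\lceil\Gamma^{22/\theta}\rceil,\qquad\Lambda=\Gamma^9\nu^{1-\theta/2}.$$

Then $\Lambda\le\nu/\Gamma^2$, and so $360\Lambda\le\nu$ and $\Lambda\le\Gamma^{22/\theta}$. The following proof uses the dyadic splitting of the fast multipole method (Greengard and Rokhlin, 1987) and Wedderburn's rank reduction (see Chu, Funderlic and Golub, 1995).

**Lemma 4.5** *If $(k,r)$ is attained, with $k\ge1$ and $\Lambda\le r\le r_0$, then $(k-1,r/\Lambda)$ is attained.*

**Proof.** Shrinking $I$ if necessary, we may assume that $\|P_W\|<r$, and hence $\|X_W\|\le2r$, for every proper subinterval $W$. Lemma 4.3 then gives $\|C_I\|\le\Gamma^4r_0=1/(2\mu)$.

Starting from the left, cut $I$ into *cells*, each ending as soon as the norm of $P$ on it reaches $r/\Lambda$. Only the last cell may fail to reach this value. By Lemma 4.3, $C$ has norm at most $\Gamma^4r/\Lambda$ on every cell. For $j\ge0$, gather the cells from the left into *$j$-groups* of $2^j\nu$ cells, the last group being possibly shorter. If $W$ is a $0$-group or a union of two adjacent ones, Lemma 4.4 gives

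$$\|P_W\|\le48\Gamma^6(r/\Lambda)(2\nu)^{1-\theta/2}\le96r/\Gamma^3\le r/8,$$

and so $\|X_W\|\le r/4$. With respect to the $0$-groups, the block diagonal and the first block subdiagonal of $X$ thus have norm at most $r/4$ each. Since $\|X\|\ge7r/8$, the rest of $X$ has norm at least $3r/8$.

Write this rest as $\sum_{j\ge0}X^{(j)}$. Here $X^{(j)}$ contains the entries whose row and column lie in $j$-groups that are neither equal nor adjacent, but in $(j+1)$-groups that are equal or adjacent. It consists of whole blocks on the second and third block subdiagonals for the $j$-groups, so its norm is at most twice that of its largest block. For some $j$ we have $\|X^{(j)}\|\ge2^{-j}\cdot3r/16$. There are consequently nonadjacent $j$-groups $F$ and $G$, with $F$ before $G$, such that

$$h=\|X[G,F]\|\ge2^{-j}r/11.$$

The interval $Z$ between them contains at least $2^j\nu$ cells, none of which is the last.

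Choose unit vectors $u$ and $v$ with $v^TX[G,F]u=h$, and put $a=X[Z,F]u$ and $b=X[G,Z]^Tv$. Both $a$ and $b$ have norm at most $2r$, because $F\cup Z$ and $Z\cup G$ are proper subintervals of $I$. Let $X'$ be $X_Z$ minus the strictly lower triangular part of $ab^T/h$. For any splitting of $Z$ into an initial part $Z^-$ and a final part $Z^+$,

$$\begin{pmatrix}a_{Z^+}&X[Z^+,Z^-]\\h&b_{Z^-}^T\end{pmatrix}=\begin{pmatrix}I&0\\0&v^T\end{pmatrix}X[Z^+\cup G,\,F\cup Z^-]\begin{pmatrix}u&0\\0&I\end{pmatrix},$$

where the blocks $I$ are identity matrices. This matrix has rank at most $k$. The Schur complement of its entry $h$ is $X'[Z^+,Z^-]$, which therefore has rank at most $k-1$. Hence $X'$ has order at most $k-1$.

Define a measure on $Z$ by

$$\omega'(W)=\omega(W)+\frac{\|a_W\|^2+\|b_W\|^2}{2h}.$$

Bounding the spectral norm by the Frobenius norm gives $\|X_W-X'_W\|\le\|a_W\|\,\|b_W\|/h$. Thus $\|P_W-X'_W\|\le\omega'(W)$ for all intervals $W\subseteq Z$. Moreover, $\omega'(Z)\le r/8+4r^2/h\le45\cdot2^jr$. Some cell $I'\subseteq Z$ therefore satisfies

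$$\omega'(I')\le45r/\nu\le r/(8\Lambda).$$

Since $\|P_{I'}\|\ge r/\Lambda$, the restrictions of $X'$ and $\omega'$ to $I'$ satisfy (4.6) for $(k-1,r/\Lambda)$. □

The lower bound in (1.3) now follows.

**Theorem 4.6** *Let $0<\tau\le\frac14$, $\kappa\ge100$ and $\min[m,n]\ge15N\tau^{-1}\log\kappa$. There is an $m\times n$ matrix $K$ with $\|K\|=1$ such that every method of length $N$ with continuous coefficients, in the sense of Section 2, which halves the error on $K$ has memory*

$$M>\frac{\tau\log\kappa}{100\log(8/\tau)}.$$

**Proof.** Take $K$ as above and $C$ as in Lemma 4.2, and suppose that $r_0\ge\Lambda^M$. If $\|P\|\le r_0$, Lemma 4.3 gives $1+\|C\|\le5\Gamma^2r_0=5/(2\Gamma^2\mu)$, which contradicts (4.4). Hence $(M,r_0)$ is attained, with $X=P$ and $\omega=0$. Applying Lemma 4.5 $M$ times shows that $(0,r_0/\Lambda^M)$ is attained, which is impossible. Therefore $r_0<\Lambda^M$, that is,

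$$\sqrt\kappa<2\Gamma^4\Lambda^M\le\Gamma^{5+44M/\tau}\le\Gamma^{50M/\tau}.$$

Taking logarithms and recalling that $\Gamma=8/\tau$ completes the proof. □

The matrix $K$ does not depend on the method, which may therefore know its singular values. There are only $O(\tau^{-1}\log\kappa)$ distinct ones, so CG with exact products would terminate in that many steps.

The lemmas also show that the exponent $\frac12+c\tau$ in Theorem 3.3 has the right form within our class, whatever the memory. If $r_0\ge1$, take a minimal interval with $\|P_I\|\ge r_0$ and partition it into singletons. Lemmas 4.3 and 4.4 give $r_0\le48\Gamma^2(2N+1)^{1-\tau/4}$. For fixed $\tau$, the length must thus grow at least like $\kappa^{1/2+\tau/8}$. This is a counterpart for (1.2) of the bound of Vasin and Gasnikov (2026).

## 5 Conclusions and perspectives

We have determined how much long storage is required by worst-case forward errors in the products by $K$ and $K^T$. For methods with continuous coefficients, a small fixed $\tau$ and a number of steps independent of the dimensions, the answer is $\Theta(\log\kappa)$ vectors. Neither unlimited short storage nor an exact final product removes this requirement, while making either family of products exact does. The balanced fractional iteration attains this storage with a relative energy error $O(\tau)$, uniformly in $\kappa$.

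Two mathematical questions remain. The bounds in (1.3) differ by a factor of order $\log(1/\tau)$ as $\tau$ tends to zero. Continuity of the coefficients is used only in Lemma 4.1, but we have not proved the lower bound for methods that branch during the iteration.

The constants have not been optimized, and Theorem 4.6 is an asymptotic statement which imposes no restriction at the condition numbers met in data assimilation. For such applications the positive result is the more relevant one, since it allows $\tau$ of order $1/\log\kappa$ with two long vectors. We have not tested Algorithm 2.2 numerically. Its behaviour under random errors, and variants which adapt to the spectrum of $K$, deserve further study.
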